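# Balancing bike stations with a spanning tree and a circulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A truck of capacity $C$ has to bring the number of bikes at each vertex $v$ of a graph from $x_v$ to $y_v$, and it may leave bikes temporarily at any vertex. Benchimol et al. proved that, when the truck must return to its starting point, a cheapest route can be approximated within a factor 9.5, in time polynomial in the binary size of the data.

We give a short proof of this theorem, with 3 in place of 9.5. The algorithm computes one minimum spanning tree and one minimum-cost circulation, and an induction on the number of arcs turns them into a route. The same induction yields the known exact solution on trees.

**Mathematics Subject Classification.** 90B06, 90C27.

## 1. Balancing a bike hire system

After a day of use, the bikes of a hire system are in the wrong places, and a truck puts them back during the night. Its route has to be long for two reasons. Every unbalanced station must be reached, and the surplus must be carried away at most $C$ bikes at a time. A spanning tree measures the first requirement and a flow measures the second.

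We show that a good route can be built directly from these two objects, provided that bikes may wait at intermediate stations. Full truckloads follow the flow, the remainders follow the tree, and each trip is paired with an empty trip in the opposite direction.

## 2. Results, notations and plan

### 2.1. Previous works and results

The problem with one vertex per item is known as the $C$-delivery TSP. Chalasani and Motwani [4] approximated it within 9.5. Anily and Bramel [1] obtained $7-3/C$, and Charikar, Khuller and Raghavachari [5] obtained 5 for even $C$. Recently, He and Zhang [7] reached 3.25, with a freely chosen starting point.

Benchimol et al. [3] considered the version in which $C$ and the numbers of bikes are written in binary, the starting point is prescribed, and temporary drops are allowed. They call it the Static Stations Balancing Problem (SSBP). Their main theorem for general graphs [3, Theorem 3] is a polynomial 9.5-approximation algorithm for closed routes. Its proof follows [4]. Two Christofides tours are cut into paths, with stations split where necessary. The paths are contracted and joined by a $\boldsymbol b$-matching, whose cost is bounded through König's edge-colouring theorem. Finally, Euler tours of the resulting components are linked together.

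We prove the same theorem with ratio 3 (Theorem 1). For routes with distinct ends we get the ratio 5, where [3] has $31/3$. One of our two lemmas also yields the exact solution on trees of [3, Theorem 5] (Theorem 2).

The closest argument we know is the second algorithm of He and Zhang. It reduces the cumulative supply modulo $C$ along a Christofides tour and matches the points where the residue wraps around. Each matching edge gets one full and one empty crossing. The resulting cycles are merged after some of them have been reversed, and all $C$ shifts of the residues are tried. Our proof also rounds cumulative supplies and pairs full trips with empty ones, but a single integral circulation does all the rounding and matching. It needs no travelling salesman heuristic, no splitting of stations, no edge colouring and no enumeration of shifts. It does rely on the temporary drops that the SSBP permits. The routes of [7] make no such drops, so their result is not superseded.

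Three further ideas come from elsewhere. The factor $1/2$ in Lemma 2 is due to He and Zhang [7]; with the older bound of [4], our proof would give the ratio 4. Gathering demands into full loads along a tree is familiar from network design, see Hassin, Ravi and Salman [6]. Completing a spanning tree by means of an integral circulation is a step in the algorithm of Asadpour et al. [2] for the asymmetric TSP.

### 2.2. Notations and tools

For a vector $\boldsymbol w$ and a set $U$ of indices, $w(U)$ stands for $\sum_{i\in U}w_i$. Digraphs may have parallel arcs, and their connectivity is that of the underlying undirected graph. If $\boldsymbol f$ is a real vector indexed by the arcs, $\partial\boldsymbol f(v)$ is its sum over the arcs leaving $v$ minus its sum over the arcs entering $v$. Reversing an arc and negating its value does not change $\partial\boldsymbol f$. We call $\boldsymbol f$ a *circulation* if $\partial \boldsymbol f=0$.

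Apart from the computation of shortest paths and minimum spanning trees, we use one classical result (see [8, Chapters 11 and 12] and [9]).

**Integrality of circulations.** *Give each arc of a digraph a nonnegative cost, an integer lower bound, and an upper bound that is an integer or $+\infty$. If some real circulation respects the bounds, then the minimum cost of such a circulation is attained by an integral one, which can be found in polynomial time.*

### 2.3. Plan

Section 3 defines the problem. Section 4 contains the whole proof of the approximation theorem. Section 5 is an application to trees, and Section 6 raises two questions.

## 3. The model

We use the model of [3]. The data are a connected graph $G=(V,E)$ with $n$ vertices (the *stations*), rational edge costs $\boldsymbol c\ge0$, an integer $C\ge1$, two stations $p,q$, and two vectors $\boldsymbol x,\boldsymbol y\in\mathbb Z_+^V$ with $x(V)=y(V)$. All numbers are written in binary. Put $\boldsymbol d=\boldsymbol x-\boldsymbol y$, and call $v$ *balanced* if $d_v=0$.

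A *state* specifies the stock of bikes at each station and the position of the truck. Bikes on the truck are counted in the stock of the station where it stands. A *move* takes the truck along an edge $uw$, from $u$ to $w$, with a load $\ell\in\{0,\dots,C\}$. It transfers $\ell$ bikes from $u$ to $w$ and costs $c_{uw}$. A *route* is a sequence of moves during which no stock becomes negative. Stocks have no upper limit.

**Static Stations Balancing Problem.** Find a route of minimum cost from $(\boldsymbol x,p)$ to $(\boldsymbol y,q)$.

The minimum is denoted by OPT. Since a route may need exponentially many moves, we write it as a list of *blocks*. A block is either a single move, or a round trip along one edge repeated $m$ times with the same loads, where $m$ is given in binary. The cost and the first move of the route can be read from this list.

## 4. A 3-approximation algorithm

The first lemma says that a flow on a connected digraph can always be carried out by crossing each arc equally often in both directions.

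**Lemma 1.** *Let $D=(W,A)$ be a connected digraph whose arcs are oriented copies of edges of $G$. Let $\boldsymbol x,\boldsymbol y\in\mathbb Z_+^W$, $\boldsymbol f\in\mathbb Z^A$ and integers $k_a\geq 1$ satisfy*
$$\partial\boldsymbol f=\boldsymbol x-\boldsymbol y\qquad\text{and}\qquad |f_a|\le Ck_a\quad\text{for all }a\in A.$$
*Then for every $p\in W$ there is a route from $(\boldsymbol x,p)$ to $(\boldsymbol y,p)$ that consists of exactly $k_a$ crossings of each arc $a$ in each direction. It can be computed in polynomial time as a list of $O(|A|)$ blocks.*

*Proof.* We use induction on $|A|$. If $A=\emptyset$, take the empty route. Otherwise, reverse arcs so that $\boldsymbol f\ge0$.

We may assume that some arc $a=(u,w)$ has $f_a\le y_w$. Indeed, if no arc leaves some vertex $w$, then $y_w$ is $x_w$ plus the flow entering $w$, so any arc entering $w$ will do. If there is no such vertex, $D$ has a directed cycle, and we lower $\boldsymbol f$ along it until some $f_a$ is zero.

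Obtain $\boldsymbol y'\ge0$ from $\boldsymbol y$ by shifting $f_a$ bikes from $w$ back to $u$. On $D-a$ we have $\partial\boldsymbol f=\boldsymbol x-\boldsymbol y'$, so induction applies to each of its one or two components. Let $s$ be the end of $a$ in the component of $p$, with $s=u$ if both ends are there, and let $s'$ be the other end. Let $R$ be the route of this component starting at $p$. It visits $s$, because it crosses every arc of the component. Let $R'$ be the route of the other component starting at $s'$, or the empty route if $D-a$ is connected.

At the **last** visit of $R$ to $s$, insert $k_a$ round trips along $a$, and run $R'$ when the first of them reaches $s'$. If the new crossings are all empty, this is a route from $(\boldsymbol x,p)$ to $(\boldsymbol y',p)$. Now load the $k_a$ new crossings from $u$ to $w$ greedily with $f_a$ bikes in total. The final stocks become $\boldsymbol y$. The only stock that is lowered is that of $u$, and only from the first of these crossings on. From that moment no bike arrives at $u$, so its stock never falls below its final value $y_u\ge0$. We thus have the required route.

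The recursion has one step per arc. Each step takes polynomial time, cuts at most one block, and adds a bounded number of blocks. □

For the rest of this section, we replace $G$ by the complete graph on $V$, with shortest-path distances as costs. This does not change OPT, since a move along a new edge can be performed along a shortest path with a constant load. Let $K$ be the complete digraph on $V$ with these costs. Let $T$ be a minimum spanning tree on the set formed by $p$ and the unbalanced stations.

**Lemma 2.** *Suppose that $p=q$. Then $c(T)\le\mathrm{OPT}$, and there is a real vector $\boldsymbol\varphi\ge0$ on the arcs of $K$ with $\partial\boldsymbol\varphi=\boldsymbol d/C$ and $\boldsymbol c\cdot\boldsymbol\varphi\le\frac12\mathrm{OPT}$.*

*Proof.* An optimal route visits all vertices of $T$. It can be shortcut to a path on exactly these vertices, whence $c(T)\le\mathrm{OPT}$.

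View each move of this route as an arc of value $\ell/C$, where $\ell$ is its load. The net outflow at each station $v$ is $d_v/C$. Since the route is closed, this remains true after $\frac12$ is subtracted from every value. Reverse the arcs that have become negative and negate their values. All values now lie in $[0,\frac12]$, and summing over parallel arcs gives $\boldsymbol\varphi$. □

We can now describe the algorithm.

1. Orient $T$ away from $p$. For each arc $a$ of $T$, put $t_a=d(U_a)/C$, where $U_a$ is the vertex set of the subtree that $a$ enters.
2. Give the arcs of $K$ the bounds $0$ and $+\infty$. Add the arcs of $T$ as extra arcs, with cost $0$ and bounds $\lfloor t_a\rfloor$ and $\lceil t_a\rceil$. Compute an integral circulation of minimum cost, and call its values $\boldsymbol g$ on $K$ and $\boldsymbol h$ on $T$.
3. Delete the arcs of $K$ with $g_a=0$, and let $D$ be the component that contains $T$. Apply Lemma 1 to $D$ with
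$$f_a=Cg_a,\quad k_a=g_a\quad\text{on }K,\qquad\qquad f_a=C(h_a-t_a),\quad k_a=1\quad\text{on }T.$$

**Theorem 1.** *For the SSBP with $p=q$, a route of cost at most $3\,\mathrm{OPT}$ can be computed, as a list of blocks, in time polynomial in the binary size of the input.*

*Proof.* The sum of $\boldsymbol d$ over the subtree rooted at $v$ is $d_v$ plus the sums over the subtrees of its children. Moreover, $\boldsymbol d$ sums to zero on $T$ and vanishes elsewhere. Therefore
$$\partial\boldsymbol t=-\boldsymbol d/C .$$
By Lemma 2, $(\boldsymbol\varphi,\boldsymbol t)$ is a circulation within the bounds of Step 2. The integrality of circulations shows that Step 2 succeeds in polynomial time, with $\boldsymbol c\cdot\boldsymbol g\le\frac12\mathrm{OPT}$.

In Step 3, $\boldsymbol f$ is integral and $|f_a|\le Ck_a$ on every arc. Since $(\boldsymbol g,\boldsymbol h)$ is a circulation, $\partial\boldsymbol f=-C\,\partial\boldsymbol t=\boldsymbol d$. So Lemma 1 gives, in polynomial time, a route that balances the stations of $D$. All other stations are balanced from the start. The cost of the route is
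$$2c(T)+2\,\boldsymbol c\cdot\boldsymbol g\;\le\;2\,\mathrm{OPT}+\mathrm{OPT}.\qquad\square$$

**Remark.** When $p\ne q$, run the same algorithm and then drive empty from $p$ to $q$. The proof of Lemma 2, without the subtraction of $\frac12$, gives $c(T)\le\mathrm{OPT}$ and $\boldsymbol c\cdot\boldsymbol\varphi\le\mathrm{OPT}$. Since also $c_{pq}\le\mathrm{OPT}$, the route costs at most $5\,\mathrm{OPT}$.

## 5. The case of a tree

Let now $G$ be a tree, with $p$ and $q$ arbitrary. For an edge $e$, let $S_e$ be the vertex set of the component of $G-e$ that does not contain $q$. Put $f_e=d(S_e)$ and $k_e=\max(1,\lceil |f_e|/C\rceil)$, and define
$$
z_e=\begin{cases}
0&\text{if }p\notin S_e\text{ and all stations of }S_e\text{ are balanced},\\
2k_e&\text{if }p\notin S_e\text{ and some station of }S_e\text{ is unbalanced},\\
2k_e-1&\text{if }p\in S_e\text{ and }f_e\ge0,\\
2k_e+1&\text{if }p\in S_e\text{ and }f_e<0.
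\end{cases}
$$
These are the numbers $z_e$ of [3, Section 8], written case by case. One pass from the leaves to $q$ computes them all.

**Theorem 2.** *If $G$ is a tree, then $\mathrm{OPT}=\sum_{e\in E}c_ez_e$. This value can be computed with $O(n)$ arithmetic operations, and an optimal route with $O(n)$ blocks can be computed in polynomial time.*

*Proof.* If $z_e\neq0$, every route leaves $S_e$ at least $k_e$ times when $f_e\ge0$, and enters it at least $k_e$ times when $f_e<0$. The exits outnumber the entries by one if $p\in S_e$, and the two numbers are equal otherwise. Hence $e$ is crossed at least $z_e$ times.

To attain these bounds, discard the sets $S_e$ with $z_e=0$. Orient the remaining edges towards $q$, so that $\partial\boldsymbol f=\boldsymbol d$. Cut the edges of the $p$–$q$ path that have $f_e\ge0$, and treat the resulting components in order from $p$ to $q$.

In each component, drive empty to its last vertex $v$ on the path, and let $e$ be the cut edge that follows. Apply Lemma 1 to the component, starting at $v$ with the current stocks. The target is $\boldsymbol y$, with $f_e$ additional bikes at $v$. Then carry these bikes over $e$ in $2k_e-1$ crossings. In the last component, $v=q$ and the target is simply $\boldsymbol y$. Each edge is crossed exactly as often as $\boldsymbol z$ prescribes. □

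**Remark.** Theorem 5 of [3] also specifies a first move, which can be found in linear time. For completeness we check it against the formula, as is done there. A move along $e$ changes no $z_{e'}$ with $e'\ne e$, so it begins an optimal route if it lowers $z_e$ by one. Call the components of $G-p$ *branches*. Below, $e$ joins $p$ to the branch entered, and $k$ is the value of $k_e$ before the move.

- If a branch $B$ has $d(B)>0$, enter it empty. Then $z_e$ goes from $2k$ to $2k-1$ if $q\notin B$, and from $2k+1$ to $2k$ if $q\in B$.
- Otherwise, if some branch $B$ contains an unbalanced station, choose such a branch, avoiding $q$ if possible. Enter it with $\min(C,-d(B))$ bikes, which are available because $x_p\ge d_p\ge-d(B)$. Then $z_e$ goes from $2k$ to $2k-1$ if $q\notin B$, and from $2k-1$ to $2k-2$ if $q\in B$. (When $q\in B$ and $k=1$, the choice of $B$ ensures that every station outside $B$ is balanced after the move.)
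- If all stations are balanced and $p\neq q$, move empty towards $q$. Then $z_e$ goes from 1 to 0.

## 6. Open questions

### 6.1. A smaller ratio

Two thirds of the bound in Theorem 1 pay for crossing the tree twice. Can a parity correction in the manner of Christofides reduce this share while leaving enough capacity for the remainders?

### 6.2. Routes without temporary drops

Lemma 1 stores bikes at intermediate stations. Can the ratio 3 be reached for closed routes without doing so, with the data still written in binary?
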